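# Instrumented Common Confounding with Selection on Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instruments are often valid only conditional on a confounder that is measured with error. Existing results for this *instrumented common confounding* (ICC) problem make the outcome additive in its disturbance, or restrict how the confounder enters treatment choice. We show that generically neither restriction is needed. The confounder may be continuous, of dimension $d_U$, and the treatment binary or continuous. For a generic smooth first stage, $d_U+2$ continuous instruments and one proxy with unknown error distribution identify the average effect at the margin of treatment choice, even if the proxy affects the outcome. With common support they also identify average treatment effects and the average structural function, provided the proxy's effect on the outcome does not interact with the selection disturbance. We use no second measurement, no bridge function and no completeness of the instruments. With finitely many latent types, two instruments suffice and one does not.

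## 1 Introduction

Tien (2022) studies instruments $Z$ that are exogenous only given an unobserved common confounder $U$, for which a proxy $W$ is observed. The motivating applications concern heterogeneous agents who choose their own treatment. The standard model of such agents is
$$Y=g(A,U,W,\varepsilon),\qquad A=h(Z,U,\eta),\tag{1.1}$$
with $h$ monotone in a scalar $\eta$ that may depend on $\varepsilon$ in any way. Agents can then select on their gains from treatment, and different types $U$ can respond differently to the instruments.

Tien (2022, section 5.1) identifies this model when $U$ is observed. When $U$ is unobserved, that paper requires one of three restrictions:

- an outcome that is additive in $\varepsilon$;
- a first stage from which $U$ is absent;
- a first stage in which $(U,\eta)$ enter through a scalar index, together with two first stage proxies.

We identify causal effects in (1.1) with unobserved $U$ and none of these restrictions. Theorem 4.1 covers marginal effects and needs no support condition. Theorem 5.1 covers average effects. When the first stage and the outcome response are equally smooth, the order condition is $d_Z\ge d_U+2$. This is one instrument more than the linear ICC model needs.

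The outcome regression is a nonlinear functional of the latent distribution of $(A,U)$ given $Z=z$, and causal effects are derivatives of this functional. The data reveal it only along a $d_Z$-dimensional surface in an infinite-dimensional space, and in coordinates distorted by the unknown measurement error. We show that two such functionals which agree on a generic surface must also agree to first order, and in part to second order, in directions that leave it. The second derivatives then separate the latent types wherever selection is present. Where selection is absent, the types need not be separated.

"Generic" means outside a countable union of closed nowhere dense sets of first stages. The exceptional set does not depend on the outcome model, and section 6 shows that it can be nonempty.

Section 2 reviews related work and section 3 states the model. Sections 4 and 5 contain the identification results. Section 6 gives examples, section 7 discusses applications, and section 8 concludes. Proofs are in section 9.

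## 2 Related Literature

With observed $U$, model (1.1) is that of Heckman and Vytlacil (2005) for binary treatments and of Imbens and Newey (2009) for continuous ones. The closest results with unobserved $U$ are in Tien (2022, 2023). The second paper lets the proxy affect treatment, which we do not. It requires an index of $Z$ that is sufficient for $U$, and either a separable outcome or a first stage $h(Z,\eta)$. Our results do not nest these, because we need continuous instruments and smoothness.

In proximal learning, treatment is unconfounded given the variable that the proxies measure (Miao et al., 2018; Nagasawa, 2018). Here it is not, because nothing measures $\eta$. From that literature we take the observation that a complete proxy transfers linear relations from observed to latent distributions. The latent distribution itself can be recovered from three conditionally independent measurements (Hu and Schennach, 2008; Deaner, 2023), or from one whose error mechanism is known (Kuroki and Pearl, 2014; Vollmer et al., 2026). We have neither.

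Hoshino and Yanagi (2021) identify marginal treatment effects for finitely many latent groups, using group-specific instruments and an identified choice model. Yao and Yin (2026) use two proxies to extrapolate from compliers when the instrument is valid.

Generic identification appears in Allman et al. (2009) and Berry and Haile (2018), among others. The counting argument in lemma 4.2 adapts Kolmogorov's entropy proof of Vitushkin's theorem on superpositions (Kolmogorov and Tikhomirov, 1959; see also Vitushkin and Henkin, 1967). We combine it with a finite-rank reduction, which avoids inverting the proxy's error operator, and with an algebraic argument that separates latent types.

## 3 Setup

The treatment space $\mathcal A$ is $\{0,1\}$ or an open interval, with counting or Lebesgue measure $\mu_A$. As in Tien (2022), a contrast function $\pi$ defines
$$J=\mathbb E\int_{\mathcal A}Y(a)\pi(a)\,d\mu_A(a),$$
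which we assume to converge absolutely. Observed covariates are held fixed.

The instruments lie in a connected open set $\mathcal Z\subseteq\mathbb R^{d_Z}$ and have full support there. The confounder lies in a finite disjoint union $\mathcal U$ of closed unit cubes, each of dimension at most $d_U$. We write $du$ for Lebesgue measure on each cube, and give a cube of dimension zero unit mass. Thus $U$ may be discrete, continuous or mixed. The variables $W$ and $\varepsilon$ take values in standard Borel spaces.

Fix a sequence $\tau:\mathbb N\to[1,\infty)$ and integers $r\ge\kappa\ge2$.

**Assumption 3.1 (Nonseparable common confounding model).** $Y(a)=g(a,U,W,\varepsilon)$, $Y=Y(A)$ and $A=h(Z,U,\eta)$.

1. *Choice.* $\eta$ is uniform on $(0,1)$, and $h(z,u,\cdot)$ is the quantile function of the conditional treatment distribution $F(\cdot\mid z,u)$.
2. *Instrument exclusion.* $(\varepsilon,\eta,W)\perp Z\mid U$.
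3. *Proxy exclusion.* $\eta\perp(U,W)$.
4. *Proxy relevance.* Let $k_\varphi(u)=\mathbb E[\varphi(W)\mid U=u]$. There is a constant $K$ such that, for every Lipschitz $\gamma$ on $\mathcal U$ and every $j\in\mathbb N$,
$$\|\gamma\|_\infty\le \frac{\|\gamma\|_{\rm Lip}}{j}+K\tau(j)\max_{|\varphi|\le1}\Big|\int k_\varphi\gamma\,du\Big|.\tag{3.1}$$

Parts 2 and 3 give the ICC restriction $W\perp(A,Z)\mid U$.

Part 4 is completeness with a rate, and the rate may be arbitrarily poor. Every boundedly complete proxy satisfies (3.1) for some $\tau$, by the argument of Ehrling's lemma. Otherwise, for some $j$, the Arzelà–Ascoli theorem would give a nonzero Lipschitz $\gamma$ orthogonal to every $k_\varphi$. This contradicts completeness, because the density of $U$ is bounded below under the next assumption. Countably many rates $\tau_i$ are covered at once by $\tau(j)=\max_{i\le j}\tau_i(j)$. One choice of $\tau$ therefore allows all polynomial and all exponential degrees of ill-posedness.

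We call the joint density $f(a,u\mid z)$ of $(A,U)$ given $Z$ the *first stage*. Let $\mathbb F(\mathcal U)$ be the set of positive $C^r$ first stages. For continuous $A$ we also require that the derivatives in $(u,z)$ of orders $0,\dots,r$ are dominated by an integrable function of $a$, locally uniformly in $z$.

**Assumption 3.2 (Smoothness).** $f\in\mathbb F(\mathcal U)$. The marginal response $m_a(v,u)=\mathbb E[Y(a)\mid\eta=v,U=u]$ is $C^\kappa$ on $\mathcal A\times(0,1)\times\mathcal U$. The outcome $Y$ is integrable, and $a\mapsto Y(a)$ is continuous into $L_1$.

**Assumption 3.3 (Order condition).** $\dfrac{d_U+1}{\kappa}<\dfrac{d_Z}{r}$.

For $\kappa=r$ this reads $d_Z\ge d_U+2$. We allow $\kappa<r$, so identification does not come from making the response smoother than the first stage.

A *structure* is a model satisfying assumptions 3.1 and 3.2. A *rival* is a second structure with the same law of $(Y,A,Z,W)$. A rival may have a different confounder space, first stage, proxy distribution and outcome equation. Only $d_U,\tau,r,\kappa$ are shared.

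We give $\mathbb F(\mathcal U)$ the metric $\min\{1,\|\log f-\log\tilde f\|_{C^r}\}$, with suprema over the whole domain. A Cauchy sequence eventually has the form $fe^{\xi_\nu}$ with $\xi_\nu$ convergent in $C^r$, so the metric is complete. Nearby first stages have likelihood ratios uniformly close to one. Perturbations therefore cannot create instrument values that reveal $U$ or force a treatment. A set is *residual* if it contains a countable intersection of open dense sets.

#### Notation

Primes mark the rival, whose confounder takes values $t\in\mathcal U'$. For an expression $X$ built from a structure, $[\![X]\!]$ is its value in the structure minus its value in the rival. Conditional means are computed from fixed versions of the laws of $\varepsilon$ given $(\eta,U,W)$ and of $W$ given $U$. Assumptions on them hold pointwise.

## 4 Identification of Marginal Effects

Define the marginal effect for type $u$ by
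$$\beta(a,z,u)=\begin{cases}(m_1-m_0)\big(F(0\mid z,u),u\big)&\text{for binary }A,\\[2pt] \partial_am_a(v,u)\big|_{v=F(a\mid z,u)}&\text{for continuous }A.\end{cases}$$
For binary $A$, this is the mean gain of agents who are indifferent about treatment. Its expectation is an average marginal treatment effect in the sense of Carneiro et al. (2010). For continuous $A$, its expectation is the average derivative of Imbens and Newey (2009).

We treat both cases together by fixing a *target* $Y^*$. For continuous $A$, fix $a$ and let $Y^*=Y(a)$. For binary $A$, set $a=0$ and $Y^*=\pi(0)Y(0)+\pi(1)Y(1)$. Let $m(v,u)=\mathbb E[Y^*\mid\eta=v,U=u]$. Fix also $a_*\in\mathcal A$, and define the following functions of $u$:
$$\rho_z=f(u\mid z),\quad p_z=F(a\mid z,u),\quad s_z=\rho_zp_z,\quad q_z=f(a,u\mid z),\quad q^*_z=f(a_*,u\mid z).$$
The *coordinates* of the first stage are $x_z=(\rho_z,s_z)$ for binary $A$ and $x_z=(\rho_z,s_z,q_z,q_z^*)$ for continuous $A$. Let $\ell\in\{2,4\}$ be their number. We abbreviate $m(p_z(u),u)$ to $m(p_z)$, and put
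$$L_m(x)=\begin{cases}\rho\int_{1/2}^{s/\rho}m(v,u)\,dv&\text{for binary }A,\\[2pt] q\,m(s/\rho,u)&\text{for continuous }A.\end{cases}$$
In both cases $L_m$ is homogeneous of degree one in $x$. The first lemma records what the data impose on a rival.

**Lemma 4.1.** *For any structure and rival there are finite signed measures $\lambda,\lambda'$ such that, for all $z\in\mathcal Z$ and $|\varphi|\le1$,*
$$\Big[\!\!\Big[\int k_\varphi\,x_z\,du\Big]\!\!\Big]=0,\tag{4.1}$$
$$\Big[\!\!\Big[\int L_m(x_z)\,du+\int\rho_z\,d\lambda\Big]\!\!\Big]=0.\tag{4.2}$$

We want to differentiate (4.2) with respect to $x_z$, in directions that the instruments cannot produce. The next lemma permits this in finite dimensions. The *entropy* of a family of functions is the logarithm of the number of sup-norm balls of radius $\epsilon$ needed to cover it.

**Lemma 4.2.** *Let $O\subseteq\mathbb R^N$ be open and let $Q_1\subset\mathbb R^{d_Z}$ be a closed cube. Let $\mathcal G$ be a family of $C^1$ functions on $O$ with uniformly bounded values and gradients, locally equicontinuous gradients, and entropy $o(\epsilon^{-d_Z/r})$. Then a dense set of maps $y\in C^r(Q_1,O)$ has the following property. For every $\Psi\in\mathcal G$, if $\Psi\circ y$ vanishes on an open set, then $(\nabla\Psi)\circ y$ vanishes on that set.*

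The functionals in (4.2) are built from functions of at most $d_U+1$ variables, which is where the order condition enters. A finite-rank approximation extends lemma 4.2 to the infinite-dimensional coordinates $x_z$.

**Lemma 4.3.** *Under assumption 3.3 there is a residual set $\mathbb F^*\subseteq\mathbb F(\mathcal U)$ with the following property. Take any structure with $f\in\mathbb F^*$, any rival, any target, and any $a_*,z_*,z_0$. With $\omega=f(a_*,\cdot\mid z_*)$,*
$$D_1:=\Big[\!\!\Big[\int m(p_{z_0})\,\omega\,du\Big]\!\!\Big]=0.$$
*For continuous $A$, also*
$$D_2:=\Big[\!\!\Big[\int\partial_vm(p_{z_0})\,\frac{q_{z_0}}{\rho_{z_0}}\,\omega\,du\Big]\!\!\Big]=0.$$

Our first main result follows.

**Theorem 4.1.** *Suppose assumptions 3.1–3.3 hold and $f\in\mathbb F^*$. Then, for all $a,z,a_*,z_*$, every rival gives the same value of*
$$\int\beta(a,z,u)\,f(a_*,u\mid z_*)\,du.$$
*In particular, $\mathbb E[\beta(A,Z,U)\mid A,Z]$ is identified, and so is $\mathbb E[\beta(A,Z,U)]$ when it exists.*

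The set $\mathbb F^*$ is chosen once, before the outcome equation, the proxy distribution and the marginal law of $Z$. The support $\mathcal Z$ may be an arbitrarily small ball. The proxy may interact with $A$, $U$ and $\varepsilon$ in the outcome equation.

## 5 Identification of Average Effects

To recover $J$ we must integrate the marginal response over $v$. Even with observed $U$, this calls for a support condition.

**Assumption 5.1 (Common support).** For every $u$, the range of $z\mapsto F(a\mid z,u)$ is $(0,1)$. For continuous $A$ this holds at each $a$ with $\pi(a)\ne0$. For binary $A$ it holds at $a=0$.

Bounded likelihood ratios preserve this condition, so it defines an open and closed subset of $\mathbb F(\mathcal U)$. The instrument values that reach a given $v$ may differ across types.

Lemma 4.3 evaluates each type at its own unknown margin $p_z(u)$. To compare types at a common $v$, we use any one of three conditions.

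**Assumption 5.2.** One of the following is maintained, for the structure and its rivals alike.

- **(a)** *Separable proxy effect.* $\mathbb E[Y(a)\mid\eta,U,W]=m_a(\eta,U)+b(a,U,W)$ for some $b$.
- **(b)** *Monotone selection on gains.* $A$ is binary and $J=\mathbb E[Y(1)-Y(0)]$. The function $v\mapsto(m_1-m_0)(v,u)$ is nondecreasing for every $u$, or nonincreasing for every $u$.
- **(c)** *Finitely many types.* $\mathcal U$ is finite and the vectors $\rho_z$ span $\mathbb R^{\mathcal U}$.

Condition (a) holds whenever $W$ is a *pure measurement*, meaning that $g$ does not depend on $W$ and $W\perp(\varepsilon,\eta)\mid U$. In that case it does not restrict treatment effect heterogeneity. It also allows direct effects of $W$ that vary with $A$ and $U$. Conditions (b) and (c) leave the effect of $W$ unrestricted.

**Lemma 5.1.** *The set $\mathbb F^*$ in lemma 4.3 can be chosen so that, under assumption 5.2, for all $I\ge0$ and $z_0,\dots,z_I\in\mathcal Z$,*
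$$D_3:=\Big[\!\!\Big[\int\partial_vm(p_{z_0})\,\omega\prod_{i=1}^Ip_{z_i}\,du\Big]\!\!\Big]=0.$$

Call the function $z\mapsto p_z(u)$ the *response type* of $u$. The products in $D_3$ separate response types. A structure and its rival therefore agree on the slope of the marginal response, weighted by $\omega$, type by type. They may disagree on its level within a type, but $D_1=0$ makes these disagreements cancel.

**Lemma 5.2.** *Suppose a structure and a rival have common support at $a$, and $D_1=D_3=0$ for all $I$ and $z_0,\dots,z_I$. Then $[\![\int m(v,u)\,\omega\,du]\!]=0$ for every $v\in(0,1)$.*

**Theorem 5.1.** *Suppose assumptions 3.1–3.3, 5.1 and 5.2 hold and $f\in\mathbb F^*$. Then every rival satisfying assumptions 5.1 and 5.2 has the same causal effect $J$. It also has the same curve $v\mapsto\mathbb E[Y^*\mid\eta=v]$, for each target covered by assumption 5.1.*

For binary treatments this gives the average treatment effect, and the whole marginal treatment effect curve averaged over $U$. For continuous treatments it gives the average structural function. Since $\mathbb F^*$ does not depend on the outcome, the theorem also applies to transformations of $Y$.

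**Corollary 5.1.** *In theorem 5.1, maintain that $W$ is a pure measurement and that assumption 3.2 holds for $\psi(Y(a))$ for every $\psi\in C_c^\infty(\mathbb R)$. Then the distribution of $Y(a)$ is identified, for both treatments if $A$ is binary and wherever $\pi(a)\neq0$ if $A$ is continuous.*

## 6 Examples

### 6.1 A formula with two types

Let $A,U,W$ be binary, with $W$ dependent on $U$, and let $d_Z=3$. The vectors
$$B_z=\big(\mathbb P[W=w\mid z]\big)_w,\qquad T_z=\big(\mathbb P[A=0,W=w\mid z]\big)_w$$
are observed and contain three free numbers. Suppose these numbers have a nonsingular Jacobian in $z$. Then locally $\mathbb E[Y\mid Z=z]=H(B_z,T_z)$ for an observed function $H$.

The same invertible matrix maps $\rho_z$ to $B_z$ and $s_z$ to $T_z$. Replacing $T_z$ by $T_z-\delta B_z$ therefore raises the treatment probability of both latent types by $\delta$, whatever that matrix is. Hence
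$$\mathbb E[\beta(A,Z,U)\mid Z=z]=\frac{d}{d\delta}H(B_z,T_z-\delta B_z)\Big|_{\delta=0}.$$
With a continuum of types, finitely many instruments generally cannot produce such a movement. Theorem 4.1 says that its effect is generically determined all the same.

### 6.2 One instrument is not enough

**Theorem 6.1.** *Let $\mathcal A=\mathcal Z=\mathbb R$ and $\mathcal U=\{0,1\}$. Every first stage in some nonempty open set belongs to a structure with no treatment effect that has a rival with $\mathbb E[Y'(1)-Y'(0)]>0$. Both satisfy assumption 5.1, and in both $W$ is a pure measurement.*

For $d_U=0$ and $\kappa=r$, the order condition $d_Z\ge2$ is therefore sharp. Adding irrelevant instruments to this example shows that theorem 5.1 cannot hold for every first stage.

## 7 Nonseparable ICC in Practice

An application should address four questions.

1. Which unobservables $U$ make the instruments exogenous and the proxy independent of $(A,Z)$?
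2. Is the proxy complete for $U$?
3. Are there at least two more continuous instruments than continuous dimensions of $U$? Discrete components of $U$ cost no instruments.
4. If the target is $J$, are common support and one condition in assumption 5.2 plausible?

In the education example of Tien (2022), the instruments are high school GPA, SAT and ACT scores. Suppose these are treated as continuous, and $U$ consists of a scalar ability and finitely many discrete traits. Then the order condition holds with $\kappa=r$. Students may choose education according to their own returns, and their response to scores may vary with ability. Common support is doubtful for test scores, so theorem 4.1 is the more useful result there.

## 8 Concluding Remarks

The two standard nonseparable IV models remain generically identified when the covariate that validates the instruments is replaced by one noisy proxy. What is identified is the causal effect averaged over that covariate. We make no claim about the distribution of $U$ or of the measurement error.

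The results have three limits. They do not certify that a given first stage is generic, and they supply no estimator or convergence rate. We prove sharpness of the order condition only for $d_U=0$. Finally, we do not know whether assumption 5.2 can be dropped from theorem 5.1.

## 9 Proofs

For a finite union of cubes $S$, let $\mathcal H_n(S)$ be the set of functions whose derivatives of orders $0,\dots,\kappa-1$ are bounded by $n$ and $n$-Lipschitz on each cube. It is compact in $C^1$. We use the Kolmogorov–Tikhomirov bound: if the cubes have dimension at most $d$, where $d\ge1$, the entropy of $\mathcal H_n(S)$ is $O(\epsilon^{-d/\kappa})$ (van der Vaart and Wellner, 1996, theorem 2.7.1). For finite $S$ it is $O(\log(1/\epsilon))$.

### 9.1 Proofs of the lemmas

**Proof of lemma 4.1.** We also prove that, under assumption 5.2(a),
$$\Big[\!\!\Big[\int k\,L_m(x_z)\,du+\Lambda(x_z)\Big]\!\!\Big]=0\tag{9.1}$$
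holds with $(k,k')=(k_\varphi,k'_\varphi)$. Here $\Lambda,\Lambda'$ are linear functionals on $C(\mathcal U)^\ell$ and $C(\mathcal U')^\ell$, with norms bounded uniformly over $|\varphi|\le1$.

The components of $\int k_\varphi x_z\,du$ are $\mathbb E[\varphi(W)\mid z]$ and $\mathbb E[\varphi(W)1\{A\le a\}\mid z]$. For continuous $A$ they also include the derivatives of the latter in its threshold, at $a$ and $a_*$. All are continuous and $Z$ has full support, so the observed law determines them everywhere. This proves (4.1).

The density of $U$ is bounded below, because $\rho_z$ is bounded below on compact sets of $z$. Integrable functions of $U$ are therefore in $L_1(du)$. Under 5.2(a), put $b_\varphi(a,u)=\mathbb E[\varphi(W)b(a,u,W)\mid U=u]$. Since $b(a,U,W)=\mathbb E[Y(a)\mid U,W]-\mathbb E[Y(a)\mid U]$, the map $a\mapsto b_\varphi(a,\cdot)$ is continuous into $L_1(du)$, with norm bounded uniformly in $\varphi$. The formulas below also hold without 5.2(a) when $\varphi=1$, with $b_\varphi=0$.

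For continuous $A$, the substitution $v=F(a\mid z,u)$ gives
$$f(a\mid z)\,\mathbb E[Y\varphi(W)\mid A=a,Z=z]=\int k_\varphi L_m(x_z)\,du+\int q_zb_\varphi(a,u)\,du.$$

For binary $A$, let $\tilde Y=\pi(0)(1-A)Y-\pi(1)AY$, which equals $1\{\eta\le p_Z(U)\}Y^*-\pi(1)Y(1)$. Then
$$\begin{aligned}\mathbb E[\tilde Y\varphi(W)\mid z]={}&\int k_\varphi L_m(x_z)\,du+\int s_z\sum_{i=0,1}\pi(i)b_\varphi(i,u)\,du\\&+\int\rho_z\Big(k_\varphi\int_0^{1/2}m\,dv-\pi(1)\,\mathbb E[Y(1)\varphi(W)\mid U=u]\Big)du.\end{aligned}$$

In each case the left side is observed and the right side is continuous. This gives (9.1), and $\varphi=1$ gives (4.2). ∎

**Proof of lemma 4.2.** Replace $\mathcal G$ by its closure under locally uniform $C^1$ convergence. The closure is compact and satisfies the same entropy bound.

Take a closed subcube $S\subset Q_1$ and a closed ball $V\subset O$, both with rational parameters, a coordinate $i$, and an integer $n$. Let $\mathcal B$ be the set of maps $y$ with $y(S)\subseteq V$ for which some $\Psi\in\mathcal G$ satisfies
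$$\Psi\circ y=0\text{ on }S,\qquad|\partial_i\Psi|\ge1/n\text{ on }V.$$
There are countably many such sets. Each is closed, by compactness of $\mathcal G$, and every $y$ that fails the conclusion lies in one of them. By Baire's theorem it suffices to show that $\mathcal B$ has no interior point.

Suppose $y$ is one. For small $\delta$, place $M\ge c_0\delta^{-d_Z}$ disjoint open cubes of side $\delta$ in $S$, with centres $z_j$. Let $\chi$ be smooth and supported in $(-\frac12,\frac12)^{d_Z}$, with $\chi(0)=1$. For $\sigma\in\{0,1\}^M$, obtain $y_\sigma$ by adding
$$\epsilon\sum_j\sigma_j\chi\big((z-z_j)/\delta\big),\qquad\epsilon=c_1\delta^r,$$
to the $i$th coordinate of $y$. This perturbation has $C^r$ norm $O(c_1)$. For a small fixed $c_1$, every $y_\sigma$ therefore lies in $\mathcal B$, with some witness $\Psi_\sigma$.

If $\sigma_j\ne\tilde\sigma_j$, the points $y_\sigma(z_j)$ and $y_{\tilde\sigma}(z_j)$ lie in $V$ and differ by $\epsilon$ in coordinate $i$ only. The mean value theorem gives $|\Psi_\sigma(y_{\tilde\sigma}(z_j))|\ge\epsilon/n$, while $\Psi_{\tilde\sigma}(y_{\tilde\sigma}(z_j))=0$. So $\mathcal G$ contains $2^M$ functions at mutual distance at least $\epsilon/n$. Since $M$ is at least a constant times $\epsilon^{-d_Z/r}$, this contradicts the entropy bound. ∎

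**Proof of lemmas 4.3 and 5.1.**

*Step 1: reduction to closed sets.* For a fixed structure and rival, $D_1,D_2,D_3$ are continuous in $a,a_*,z_*,z_0,\dots,z_I$. It therefore suffices to treat rational values, with $a\ne a_*$ if $A$ is continuous. Fix such values, and call $z_*,z_0,\dots,z_I$ the *marked points*.

Fix also a rival space $\mathcal U'$, an integer $n$, and a set $Q$ from a countable compact exhaustion of $\mathcal Z$ whose interior contains the marked points. Finally fix a *variant*: (0) for lemma 4.3, or (a), (b) or (c) for lemma 5.1. There are countably many choices in all.

For $f\in\mathbb F(\mathcal U)$ with coordinates $x$, let $\Theta(f)$ be the set of triples $\theta=(x',m,m')$ that satisfy the following conditions.

- **(C1)** $m\in\mathcal H_n([0,1]\times\mathcal U)$ and $m'\in\mathcal H_n([0,1]\times\mathcal U')$. The map $z\mapsto x'_z\in\mathcal H_n(\mathcal U')^\ell$ is $n$-Lipschitz on $Q$ in the sup norm. Both $s'_z$ and $\rho'_z-s'_z$ are at least $1/n$.
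- **(C2)** Equation (4.2) holds on $Q$ for some $\lambda,\lambda'$ of total variation at most $n$.
- **(C3)** Call $(k,k')$ a *matching pair* if $|k|,|k'|\le1$ and $\int kx_z\,du=\int k'x'_z\,dt$ on $Q$. In variant (a), require also that (9.1) holds on $Q$ for some $\Lambda,\Lambda'$ of norm at most $n$. For every Lipschitz $\gamma$ on $\mathcal U'$ and every $j$, some matching pair satisfies
$$\|\gamma\|_\infty\le\|\gamma\|_{\rm Lip}/j+n\tau(j)\Big|\int k'\gamma\,dt\Big|.\tag{9.2}$$
- **(C4)** In variant (b), $\partial_vm'(p'_z)$ is nonnegative throughout $Q\times\mathcal U'$, or nonpositive throughout. In variant (c), $\mathcal U'$ is finite and $\|\gamma\|_\infty\le n\max_{z\in Q}|\int\gamma\rho'_z\,dt|$ for all $\gamma$.

In variant (0), let $D(f,\theta)=|D_1|+|D_2|$, omitting $D_2$ for binary $A$. In the other variants let $D(f,\theta)=|D_3|$. Define
$$\mathbb B=\{f:\ D(f,\theta)\ge1/n\text{ for some }\theta\in\Theta(f)\}.$$

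Suppose $f^\nu\to f$ and $\theta^\nu\in\Theta(f^\nu)$. By (C1), a subsequence of $\theta^\nu$ converges to some $\theta$, uniformly in $x'$ and in $C^1$ in $m,m'$. The measures, functionals and matching pairs in (C2) and (C3) have weak\* convergent subsequences, and they act on uniformly convergent functions. Condition (C4) is also preserved. Hence $\theta\in\Theta(f)$, and $D(f^\nu,\theta^\nu)\to D(f,\theta)$ along the subsequence. In particular $\mathbb B$ is closed.

Now take an actual structure and rival. Multiply $m$ and $m'$ by a smooth cutoff in $v$ with compact support in $(0,1)$. Choose it equal to one near an interval that contains $1/2$ and all values of $p_z,p'_z$ on $Q$. This changes none of the expressions above. By lemma 4.1, (9.1) and (3.1), the resulting triple lies in $\Theta(f)$ for all large $n$.

Let $\mathbb F^*$ be the complement of the union of all the sets $\mathbb B$. If $f\in\mathbb F^*$, then $D<1/n$ for all large $n$, so $D=0$. It remains to prove that each $\mathbb B$ has empty interior. Suppose instead that $f$ is an interior point.

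*Step 2: a nearby first stage of finite rank.* We first show that the coordinates can be perturbed freely. They are obtained by applying $\ell$ linearly independent functionals to $f(\cdot,u\mid z)$. These are the total integral, the integral up to $a$, and, for continuous $A$, evaluation at $a$ and at $a_*$. Choose dual functions $\psi_1,\dots,\psi_\ell$ on $\mathcal A$, smooth and compactly supported. For an $\mathbb R^\ell$-valued $C^r$ function $\xi(z,u)$ supported in a fixed compact set, put
$$f[\xi]=\frac{f+\sum_i\psi_i\xi_i}{1+\int\xi_1\,du}.$$
For small $\xi$ this lies in $\mathbb F(\mathcal U)$, and it tends to $f$ as $\xi\to0$ in $C^r$. Its coordinates are $(x+\xi)/(1+\int\xi_1\,du)$.

Approximate $x$ in $C^r$, on a compact neighbourhood of $Q$, by a function $P$ that is polynomial in $(z,u)$ on each cube of $\mathcal U$. Add a small polynomial in $z$ to its first component so that this component integrates to one over $u$. Blending $P$ with $x$ by a cutoff gives a first stage in the interior of $\mathbb B$ whose coordinates equal $P$ on $Q$. **From now on $\rho_z,s_z,q_z,p_z,\omega$ refer to $P$.**

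Let $E_0$ be a finite-dimensional space of piecewise polynomials on $\mathcal U$ that contains all components of all $P_z$. Define
$$\omega_0=\omega,\qquad\omega_i=\omega_{i-1}p_{z_i},\qquad\alpha_i=\omega_{i-1}/\rho_{z_i},\qquad E=E_0+\sum_{i=1}^I\alpha_iE_0.$$
Then $E$ is a finite-dimensional space of smooth functions. It contains every $\omega_i$, since $\omega_i=\alpha_is_{z_i}$.

Choose a closed cube $Q_1\subset Q$ centred at $z_0$, and an open ball in $Q$ that avoids $Q_1$ and the marked points. Take a basis $e^1,\dots,e^N$ of $E$ and distinct points $\zeta_1,\dots,\zeta_N$ in the ball. Add $\delta\sum_j\chi_j(z)e^j$ to the $s$-coordinate, where the $\chi_j$ are smooth bumps with disjoint supports in the ball and $\chi_j(\zeta_j)=1$. The determinant of the vectors $s_{\zeta_j}+\delta e^j$ is a monic polynomial in $\delta$, so they form a basis of $E$ for all small $\delta\ne0$.

We obtain an interior point $\bar f$ of $\mathbb B$ whose coordinates $\bar x$ have three properties:

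- $\bar x_z\in E^\ell$ for all $z\in Q$;
- $\bar x=P$ on $Q_1$ and at the marked points;
- the functions $\bar s_{\zeta_j}$ form a basis of $E$.

*Step 3: a family of small entropy.* Let $\mathcal C$ be the set of linear maps $C:E\to C(\mathcal U')$ such that $C\bar s_{\zeta_j}\in\mathcal H_n(\mathcal U')$ for all $j$, and such that $Cs_z$ and $C(\rho_z-s_z)$ are at least $1/(2n)$ for $z\in Q_1$. These maps are uniformly bounded. Hence $P(Q_1)$ has a bounded open neighbourhood $O\subset E^\ell$ on which $s$, $\rho-s$, $Cs$ and $C(\rho-s)$ exceed a positive constant, for all $C\in\mathcal C$.

On $O$ consider the functions
$$\Psi(y)=\int kL_m(y)\,du-\int k'L_{m'}(Cy)\,dt+\Lambda(y)-\Lambda'(Cy).\tag{9.3}$$
Here $C\in\mathcal C$ acts on each component, $m,m'$ are as in (C1), $|k|,|k'|\le1$, and $\|\Lambda\|,\|\Lambda'\|\le n$. Let $\mathcal G$ consist of these functions and their derivatives along unit vectors. For binary $A$ we allow all directions. For continuous $A$ we allow only directions in the $q$-coordinate.

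These derivatives do not differentiate $m$. With $p=s/\rho$, in the binary case
$$\partial_sL_m=m(p),\qquad\partial_\rho L_m=\int_{1/2}^pm\,dv-p\,m(p),$$
and in the continuous case $\partial_qL_m=m(p)$. Since $\kappa\ge2$, the members of $\mathcal G$ have uniformly bounded values and gradients, and locally equicontinuous gradients. Moreover, the integrands multiplying $k$ and $k'$ lie in $\mathcal H_R(\mathcal U)$ and $\mathcal H_R(\mathcal U')$, for one constant $R$ and all $y\in O$.

To determine a member of $\mathcal G$ within $O(\epsilon)$, it suffices to specify the following.

- The functions $m,m'$ within $\epsilon$. This has entropy $O(\epsilon^{-(d_U+1)/\kappa})$.
- The $N$ functions $C\bar s_{\zeta_j}$ within $\epsilon$. This has entropy $O(\epsilon^{-d_U/\kappa}+\log(1/\epsilon))$.
- The direction and the linear term, which are finite-dimensional. This has entropy $O(\log(1/\epsilon))$.
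- The action of $k,k'$ on $\mathcal H_R$. Functions in $\mathcal H_R$ are within $O(\epsilon)$ of their piecewise Taylor polynomials on a grid of mesh $\epsilon^{1/\kappa}$. It is enough to give $O(\epsilon^{-d_U/\kappa})$ cell moments of $k,k'$, each within $\epsilon$ times the cell volume. This has entropy $O(\epsilon^{-d_U/\kappa}\log(1/\epsilon))$.

The total is $O(\epsilon^{-(d_U+1)/\kappa})$, which is $o(\epsilon^{-d_Z/r})$ by assumption 3.3.

Lemma 4.2 now gives maps $y^\nu\to P$ in $C^r(Q_1,O)$ with the property stated there. Let $Q_0$ be the open cube centred at $z_0$ with half the side of $Q_1$. Let $\chi$ be a smooth cutoff supported inside $Q_1$ and equal to one on $Q_0$. Put
$$x^\nu=\bar x+\chi(y^\nu-P),\qquad f^\nu=\bar f[x^\nu-\bar x].$$
The coordinates of $f^\nu$ are $x_z^\nu/c^\nu(z)$, for scalars $c^\nu(z)$ that tend to one uniformly and equal one outside $Q_1$. For large $\nu$ we have $f^\nu\in\mathbb B$. Choose $\theta^\nu\in\Theta(f^\nu)$ with $D(f^\nu,\theta^\nu)\ge1/n$.

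*Step 4: the rival coordinates are a linear image.* Define the linear map $C^\nu$ by $C^\nu\bar s_{\zeta_j}=s'^\nu_{\zeta_j}$. Let $e$ be a component of $x^\nu_z/c^\nu(z)$ with $z\in Q$, and let $e'$ be the same component of $x'^\nu_z$. Expanding $e$ in the basis $\bar s_{\zeta_j}$ shows that
$$\int k'(e'-C^\nu e)\,dt=0$$
for every matching pair. Applying (9.2) to $\gamma=e'-C^\nu e$ and letting $j\to\infty$ gives $e'=C^\nu e$.

Hence $x'^\nu_z=C^\nu x^\nu_z/c^\nu(z)$ on $Q$. By (C1), $C^\nu\in\mathcal C$ for large $\nu$. The bound on $C^\nu$ does not involve $\tau$.

Pass to a subsequence with $\theta^\nu\to\theta\in\Theta(\bar f)$ and $C^\nu\to C$. Then $x'=C\bar x$ on $Q$, and $D(\bar f,\theta)\ge1/n$. We obtain a contradiction by proving that $D(\bar f,\theta)=0$.

*Step 5: differentiation.* Form the function (9.3) from $\theta^\nu$ and $C^\nu$, with $k=k'=1$ and the linear terms from (C2). By (C2) and homogeneity, it vanishes on $y^\nu(Q_0)$. By the choice of $y^\nu$, so does its gradient. Its directional derivatives that belong to $\mathcal G$ therefore vanish there, and so do their gradients. In variant (a), the same argument applies to every matching pair of $\theta^\nu$, by (9.1).

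Write $w_z=\partial_vm(p_z)/\rho_z$ and $w'_z=\partial_vm'(p'_z)/\rho'_z$. Letting $\nu\to\infty$ gives, for all $z\in Q_0$ and $e,e_1,e_2\in E$,
$$\int m(p_z)\,e\,du=\int m'(p'_z)\,Ce\,dt,\tag{9.4}$$
$$\int k\,w_z\,e\,(e_1-p_ze_2)\,du=\int k'w'_z\,Ce\,(Ce_1-p'_zCe_2)\,dt.\tag{9.5}$$
Equation (9.4) is the derivative along $e$ in the $s$-coordinate for binary $A$, and in the $q$-coordinate for continuous $A$. The linear terms of (C2) do not contribute, because they involve only $\rho$.

Equation (9.5) is a further derivative, moving $s$ along $e_1$ and $\rho$ along $e_2$. It holds for $k=k'=1$. In variant (a) it also holds for every weak\* subsequential limit of matching pairs of $\theta^\nu$.

For binary $A$, the full second derivative gives in addition
$$\int w_z(e_1-p_ze_2)^2\,du=\int w'_z(Ce_1-p'_zCe_2)^2\,dt.\tag{9.6}$$

Take $z=z_0$ and $e=\omega$, so that $Ce=\omega'$. Then (9.4) gives $D_1=0$. Equation (9.5) with $k=k'=1$, $e_1=q_{z_0}$ and $e_2=0$ gives $D_2=0$. This finishes variant (0).

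*Step 6: products.* For $1\le i\le I$ and $z\in Q_0$, put
$$\Delta=C(\alpha_is_z)-p'_z\,C(\alpha_i\rho_z).$$
We claim that $w'_z\Delta=0$ on $\mathcal U'$. Take $e_1=\alpha_is_z$ and $e_2=\alpha_i\rho_z$. Then $e_1-p_ze_2=0$, so the left sides of (9.5) and (9.6) vanish.

- In variant (a), the function $\gamma=w'_z\rho'_z\Delta$ is Lipschitz. Given $j$, choose matching pairs of $\theta^\nu$ that satisfy (9.2) for this $\gamma$, and take a weak\* limit. The limit satisfies (9.2). It also satisfies $\int k'\gamma\,dt=0$, by (9.5) with $e=\rho_z$. Hence $\|\gamma\|_\infty\le\|\gamma\|_{\rm Lip}/j$ for all $j$, and $\gamma=0$.
- In variant (b), (9.6) gives $\int w'_z\Delta^2\,dt=0$. The integrand is continuous and does not change sign, so it vanishes.
- In variant (c), (9.5) with $k=k'=1$ and $e=\bar\rho_\zeta$ gives $\int w'_z\Delta\,\rho'_\zeta\,dt=0$ for all $\zeta\in Q$. The claim follows from (C4).

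Now fix $t\in\mathcal U'$ with $w'_{z_0}(t)\ne0$. By continuity $w'_z(t)\ne0$ for $z$ near $z_0$. For those $z$ the claim gives
$$C(\alpha_is_z)(t)\;C\rho_z(t)=Cs_z(t)\;C(\alpha_i\rho_z)(t).$$
Both sides are polynomials in $z$, so the identity holds for all $z$. At the marked point $z_i$ it reads $C\omega_i(t)=p'_{z_i}(t)\,C\omega_{i-1}(t)$. By induction,
$$w'_{z_0}\,C\omega_I=w'_{z_0}\,\omega'\prod_{i=1}^Ip'_{z_i}\quad\text{on all of }\mathcal U'.$$
Equation (9.5) with $k=k'=1$, $z=z_0$, $e=\omega_I$, $e_1=\rho_{z_0}$ and $e_2=0$ now gives $D_3=0$. This is the required contradiction in the remaining variants. ∎

**Proof of lemma 5.2.** On $\mathcal T=\mathcal U\sqcup\mathcal U'$, let $\sigma$ be the measure with density $\omega$ on $\mathcal U$ and $\omega'$ on $\mathcal U'$. Let $G(v,\cdot)$ equal $m(v,\cdot)$ on $\mathcal U$ and $-m'(v,\cdot)$ on $\mathcal U'$. Extend $p_z$ to $\mathcal T$ by $p'_z$.

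Map each point of $\mathcal T$ to its response type $c=(p_z)_{z\in\mathcal Z\cap\mathbb Q^{d_Z}}$, an element of a countable product of unit intervals. Let $\bar\sigma$ be the image measure, and disintegrate $\sigma$ into probability measures $\sigma_c$ on the fibres. Put $\bar G(v,c)=\int G(v,\cdot)\,d\sigma_c$. This is continuously differentiable in $v\in(0,1)$, because $\mathcal T$ is compact.

The equations $D_3=0$ say that, for rational $z_0,\dots,z_I$,
$$\int\partial_v\bar G(c_{z_0},c)\prod_{i=1}^Ic_{z_i}\,d\bar\sigma(c)=0.$$
By the Stone–Weierstrass theorem, polynomials in the coordinates are dense in the continuous functions on the product. Hence, for $\bar\sigma$-almost every $c$, we have $\partial_v\bar G(c_{z_0},c)=0$ for all rational $z_0$.

Common support and continuity make the values $c_{z_0}$ dense in $(0,1)$. Thus $\bar G(v,c)$ does not depend on $v$. For every $v$ and any rational $z_0$,
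$$\Big[\!\!\Big[\int m(v,u)\,\omega\,du\Big]\!\!\Big]=\int\bar G(v,c)\,d\bar\sigma=\int\bar G(c_{z_0},c)\,d\bar\sigma=D_1=0.\qquad∎$$

### 9.2 Proofs of the theorems

**Proof of theorem 4.1.** For binary $A$, the claim is $D_1=0$ with $Y^*=Y(1)-Y(0)$. For continuous $A$, the identity $D_1=0$ holds for every $a$ with the same $\omega$. Differentiating it in $a$ gives
$$\Big[\!\!\Big[\int\beta(a,z_0,u)\,\omega\,du\Big]\!\!\Big]+D_2=0,$$
and $D_2=0$. For the last statement, set $(a_*,z_*)=(a,z)$ and divide by the observed density $f(a\mid z)$. ∎

**Proof of theorem 5.1 and corollary 5.1.** Lemmas 4.3, 5.1 and 5.2 show that $\int m(v,u)f(a_*,u\mid z_*)\,du$ is the same in the structure and the rival. Integrating over $a_*$ and over the observed law of $z_*$ gives $\mathbb E[m(v,U)]$. This equals $\mathbb E[Y^*\mid\eta=v]$, because $\eta\perp U$. Integrating over $v$ gives $\mathbb E[Y^*]$.

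For binary $A$ this is $J$. For continuous $A$, integrate it against $\pi(a)$.

For the corollary, apply the theorem under 5.2(a) to each outcome $\psi(Y)$, using the contrasts $(1,0)$ and $(0,1)$ if $A$ is binary. The numbers $\mathbb E[\psi(Y(a))]$ determine the law of $Y(a)$. ∎

**Proof of theorem 6.1.** Let $Z$ be standard normal, with distribution function $\Phi$, and let
$$f^\circ(a,u\mid z)\propto e^{-(a-z)^2/2}\big(2+(2u-1)\tanh z\big).$$
Take any first stage $f=f^\circ e^\xi$ with $\|\xi\|_{C^r}<\delta$. Let $W$ be $U$ flipped independently with probability $1/4$, and let $Y(a)=U$. This structure has common support and no treatment effect.

The rival treats the proxy as exact. Its confounder is $U'=W$, and its first stage is
$$f'(a,w\mid z)=\sum_u\mathbb P[W=w\mid U=u]\,f(a,u\mid z).$$
Direct differentiation gives $\partial_a\partial_z\log f'=1+O(\delta)$ uniformly. For small $\delta$ the score $\partial_z\log f'$ is therefore strictly increasing in $a$, and
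$$\partial_zF'(a\mid z,w)=\operatorname{Cov}\big(1\{A\le a\},\,\partial_z\log f'(A,w\mid z)\ \big|\ Z=z,W=w\big)<0.$$
The range of $F'(a\mid\cdot,w)$ is $(0,1)$, because $f'$ is within a bounded factor of a Gaussian location density. So this function has an inverse $z(a,v,w)$, which is $C^r$ in $(a,v)$. Define
$$m'_a(v,w)=\mathbb P\big[Y=1\mid A=a,\ Z=z(a,v,w),\ W=w\big],\qquad Y'(a)=1\{\varepsilon'\le m'_a(\eta',U')\},$$
where $\varepsilon',\eta'$ are independent uniform variables, independent of $(Z,U')$. This model satisfies assumptions 3.1, 3.2 and 5.1, with $W$ a pure measurement. It reproduces the laws of $(A,W)$ given $Z$ and of $Y$ given $(A,Z,W)$, so it is a rival.

When $\xi=0$, we have $z(a,v,w)=a-\Phi^{-1}(v)$, and $m'_a(v,w)$ equals $\mathbb P[U=1\mid Z=a-\Phi^{-1}(v),W=w]$. This is strictly increasing in $a$, so $\mathbb E[Y'(1)-Y'(0)]>0$. As $\|\xi\|_{C^r}\to0$, the law of $W$ converges and $m'_a(v,w)$ converges pointwise. By bounded convergence, the strict inequality holds on a neighbourhood of $f^\circ$. ∎
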